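# Sparse, well-conditioned Gaussian process regression is BQP-complete for the squared exponential kernel and classically quasipolynomial for Matérn kernels

Claude

*Autonomous unpublished manuscript*

Quantum algorithms for Gaussian process regression are efficient when the covariance matrix is well conditioned and approximately sparse, its large entries can be located, and the input states can be prepared. This paper shows that the size of the quantum speedup under these assumptions depends on the tail of the kernel. We consider isotropic kernels that are valid in every dimension. For the squared exponential kernel, and any other efficiently computable kernel with a Gaussian tail, prediction in growing dimension is BQP-complete, and it admits an unconditional exponential separation between quantum and classical queries. For Matérn, powered exponential, and rational quadratic kernels, we give a classical algorithm that uses samples in place of quantum states. Its query count is quasipolynomial in the sparsity, condition number, and inverse accuracy, and is independent of the dimension and the number of data.

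## I. INTRODUCTION

Many quantum machine learning algorithms rest on the linear system solver of Harrow, Hassidim, and Lloyd [1]. Inverting a general sparse, well-conditioned matrix is BQP-complete, so this solver is unlikely to have a classical replacement. The matrices of a particular learning method are far from general, however. For each method one must ask whether they are rich enough to be hard.

Gaussian process regression (GPR) [2] is a central example. Zhao *et al.* [3] proposed an exponential speedup for GPR with a sparse, well-conditioned covariance matrix and efficiently preparable states. Chen *et al.* [4] specialized to the squared exponential kernel and wrote its covariance matrix as a Gram matrix of coherent states. This supplies the ingredients of Ref. [3] from raw data, at a cost at least linear in the number $M$ of data. Lowe *et al.* [5] proved that for independent samples from a fixed distribution, the condition number and sparsity grow linearly in $M$. They identified structured data as the main remaining opportunity.

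To our knowledge, that opportunity has been neither realized nor excluded for a standard isotropic kernel in unrestricted dimension. Known hardness results use specially designed quantum kernels [6] or linear models with freely chosen features [7]. The generic classical method approximates the inverse by a polynomial [8,9], and its cost is exponential in a power of the condition number. It becomes efficient when the number of points in a ball grows polynomially with the radius [10], as it does in fixed dimension. The screening theorems of spatial statistics [11,12] also concern fixed dimension.

In this paper we resolve the question for the four standard isotropic families. The squared exponential kernel used in Ref. [4] supports universal quantum computation, even at a fixed noise level and with constant labels. The Matérn, powered exponential, and rational quadratic kernels allow at most a quasipolynomial speedup, in every dimension and for every point set satisfying the assumptions of the quantum algorithm.

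The reason is geometric. Our encoding of a computation has exponentially many points, in $j$, at distance proportional to $\sqrt j$ from each training point. A Gaussian tail is just fast enough to keep such a covariance matrix bounded. A heavier tail forces slower growth, so that a training point can be approximately located even after strong Gaussian noise is added to it. We show that this makes the regression local.

Several ideas are borrowed. The hardness proof starts from a history-state system, as in Ref. [1]. The growth threshold and the lifting construction were suggested by results in coarse geometry [13,14]. The classical algorithm combines randomized Schwarz iteration [15], local partition oracles [16], hashing in the style of Ref. [17], and a standard inner product estimator [18]. The main new ingredients are the embedding analyzed in Lemma 2 and the dimension-free inequality of Lemma 4.

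Section II reviews GPR and states the results. Section III encodes a quantum circuit as a training set, and Sec. IV proves hardness. Section V gives the classical algorithm with its runtime and error analysis. Section VI concludes.

## II. A REVIEW OF GAUSSIAN PROCESS REGRESSION

Let $(x_i,y_i)_{i=1}^M$ be training data with $x_i\in\mathbb R^N$, and let $x_*$ be a test point. Put $K_{ij}=k(|x_i-x_j|)$, $(k_*)_i=k(|x_i-x_*|)$, and $A=K+\sigma^2I$. With $k(0)=1$, the mean and variance predictors are

$$\bar f_*=k_*^TA^{-1}y,\qquad V[f_*]=1-k_*^TA^{-1}k_* . \tag{1}$$

Throughout, $k$ and $\sigma\in[0,1]$ are fixed, and $k$ can be evaluated in polynomial time. Constants may depend on $k$.

By Schoenberg's theorem [19], a continuous $k$ with $k(0)=1$ and $k(\infty)=0$ is positive definite in every dimension exactly when

$$k(r)=\int e^{-tr^2/2}\,d\mu(t) \tag{2}$$

for a probability measure $\mu$ on $(0,\infty)$. Write $\Psi(t)=-\ln\mu((0,t])$. We distinguish two classes.

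- The kernel has a *Gaussian tail* if $\mu$ vanishes near $0$, or equivalently if $k(r)\le e^{-cr^2}$ for some $c>0$. Examples are the squared exponential kernel $e^{-r^2/2}$ and its finite scale mixtures.
- The kernel has a *regular heavy tail* if $\Psi$ is finite everywhere and $\limsup_{t\to0}\Psi(t/2)/\Psi(t)<\infty$.

The other three standard families have regular heavy tails. For the Matérn kernel of any smoothness $\nu<\infty$, $\mu$ is an inverse gamma law and $\Psi(t)\sim\nu/t$. For the rational quadratic kernel, $\mu$ is a gamma law and $\Psi(t)\sim c\ln(1/t)$. For the powered exponential kernel $e^{-r^\alpha}$ with $0<\alpha<2$, $\mu$ is a one-sided stable law and $\Psi(t)\sim ct^{-\alpha/(2-\alpha)}$ [20].

An instance of *sparse GPR* has parameters $s,\kappa\ge1$ and $0<\epsilon\le1$, and satisfies three assumptions.

(i) The matrix is well conditioned: $\kappa^{-1}I\preceq A\preceq\kappa I$.

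(ii) Zeroing a symmetric set of off-diagonal entries of $A$ gives a matrix $\tilde A$ with at most $s$ nonzero entries per row and $\|A-\tilde A\|\le\epsilon/(8\kappa^2)$.

(iii) Oracles return $x_i$, $y_i$, and the nonzero positions in row $i$ of $\tilde A$. The point $x_*$ and the norms of $y\ne0$ and $k_*$ are known. A quantum algorithm can prepare the normalized states $|y\rangle$ and $|k_*\rangle$ by controlled unitaries. A classical algorithm can sample their measurement distributions.

The task is to estimate

$$\langle y|A^{-1}|k_*\rangle\quad\text{and}\quad\langle k_*|A^{-1}|k_*\rangle \tag{3}$$

within $\epsilon$, with probability at least $2/3$. These are the quantities estimated in Refs. [3,4], and multiplying by the norms gives Eq. (1).

Put $Q=\max(3,s\kappa/\epsilon)$. A quantum linear system solver [1,21] applied to $\tilde A$, followed by a Hadamard test, solves the task in time $\mathrm{poly}(Q,N,\log M)$. In the *succinct version*, the oracles are supplied as circuits and $Q,N$ are given in unary. BQP-completeness refers to the associated promise problem.

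**Theorem 1.** *Let $k$ have a Gaussian tail.*

*(a) The succinct version of sparse GPR is BQP-complete.*

*(b) There are oracle instances with $Q,N,\log M=\mathrm{poly}(n)$ on which every randomized classical algorithm needs $2^{\Omega(n)}$ queries, whereas quantum time $\mathrm{poly}(n)$ suffices.*

*(c) For the squared exponential kernel, the hard instances can be chosen with $\|k_*\|=\|y\|$ inverse polynomial, so that the predictors (1) are hard to estimate to inverse-polynomial additive error. There are also instances, satisfying (i) and (ii) with $A-k_*k_*^T$ in place of $A$, on which estimating either predictor within $1/20$ is hard in the senses of (a) and (b) and takes quantum polynomial time.*

*In all these instances, $y=k_*$ is a constant vector.*

**Theorem 2.** *Let $k$ have a regular heavy tail. A randomized classical algorithm solves sparse GPR with $\exp[(\log Q)^{O(1)}]$ oracle calls and $N\exp[(\log Q)^{O(1)}]$ arithmetic operations. The constants depend only on $k$.*

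Thus sparse GPR with a regular heavy tail is not BQP-hard unless every problem in BQP has a quasipolynomial randomized algorithm.

## III. DATA ENCODING

Consider a circuit of $T\ge n$ gates acting on $|+\rangle^{\otimes n}$, and let $p$ be the probability that the first qubit finally reads 1. We allow identity, NOT, Toffoli, and Hadamard gates, which suffice for BQP [22], as well as oracle gates $|z\rangle\mapsto\pm|z\rangle$. Gate $t$ acts on one target qubit $j_t$ by a $2\times2$ orthogonal matrix that may depend on the other bits. We pad the circuit so that $T$ is large, and $o(1)$ refers to $T\to\infty$. Set

$$g=T^4,\qquad m=g^{61},\qquad P=nm\le g^{62}. \tag{4}$$

The training set is built in five steps.

*Step 1.1.* Rescale successive Hadamard gates by $\sqrt2$ and $1/\sqrt2$ alternately, and call the resulting gates $G_t$. Their entries lie in $\{0,\pm1,\pm\frac12\}$. Every product of consecutive $G_t$ is an orthogonal matrix times a scalar in $[1/\sqrt2,\sqrt2]$.

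Introduce real variables $\psi_t(z)$ for $0\le t\le T$ and $z\in\{0,1\}^n$, subject to three kinds of blocks of equations:

- A *gate block*, for each $t\ge1$ and each setting of the non-target bits, imposes $\psi_t=G_t\psi_{t-1}$ on the four variables involved.
- An *output block*, for each $z$ with $z_1=1$, imposes $\psi_T(z)=0$.
- An *input block*, for each $z$, introduces $T^2$ new variables, each equal to $-\psi_0(z)$.

*Step 1.2.* Rewrite every block using only equations $a+b+c=0$ in three distinct variables. Give the block four private variables $o_1,\dots,o_4$ and impose the equation on each of their four triples, which forces them to vanish. Now $a+b+o_1=0$ negates a variable, two negations copy it, a general equation adds two variables up to sign, and $a+o_1+o_2=0$ sets a variable to zero.

A gate or output block therefore becomes $O(1)$ distinct equations, whose auxiliary variables are fixed linear functions of the original ones. We add unused negations so that all gate blocks have equal size. An input block becomes $T^2+4$ equations. Let $B$ be the $0/1$ matrix of the whole system. It has $E=2^n[T^2+O(T)]$ rows.

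*Step 1.3.* Name each variable by a string of length $n$. The $j$th symbol in the name of $\psi_t(z)$ records $z_j$ and the last time, up to $t$, at which qubit $j$ was a target (zero if there is none). The four names in a gate block then differ only at position $j_t$.

To name an auxiliary variable of that block, overwrite position $j_t$ with a fresh symbol recording $t$ and the index of the variable. For input and output blocks, overwrite position 1 with a fresh symbol recording the kind of block, $z_1$, and the index.

All names are distinct, and only $O(T^2)$ symbols occur, so we regard the names as elements of $\mathbb Z_g^n$. The three names in any equation differ in exactly one position.

*Step 1.4.* For an array $c\in\mathbb Z_g^{n\times m}$, let $\pi(c)\in\mathbb Z_g^n$ be its vector of row sums. A *lifted equation* is a set of three arrays that differ at only one position, called the *hole*, and whose images under $\pi$ form an equation. Each equation has $mg^{P-n}$ lifts. There will be one training point for each lift, so $M=Emg^{P-n}$.

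Let $C$ be the incidence matrix between lifted equations and arrays. An array lying over a variable belongs to exactly $m$ lifts of each equation containing that variable. Hence, for functions $v$ on variables and $v'$ on equations,

$$C(v\circ\pi)=(Bv)\circ\pi,\qquad C^T(v'\circ\pi)=m\,(B^Tv')\circ\pi . \tag{5}$$

*Step 1.5.* Represent a lifted equation by $u\in(\mathbb R^g)^P$. At each position outside the hole, put the basis vector of the common symbol. At the hole, put the average of the three basis vectors. Then $|u|^2=P':=P-2/3$.

We use two encodings. For a general Gaussian tail, take

$$x=\lambda u,\qquad\text{where } k\big(\lambda\sqrt{4/3}\big)=g^{-60}. \tag{6}$$

For part (c) of Theorem 1, take

$$x=\rho\,\big(u/\sqrt{P'}\big)^{\otimes90},\qquad \rho^2=\ln(M/\eta),\qquad \eta\in\{g^{-7},9g\}. \tag{7}$$

In both cases set $x_*=0$ and $y=k_*$. All training points have the same norm, so $|y\rangle=|k_*\rangle$ is the uniform superposition. In encoding (7), $\|k_*\|^2=\eta$.

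The following lemma recovers $p$ from $B$. We write $\mathbf 1$ for an all-ones vector.

**Lemma 1.** *Every nonzero eigenvalue of $B^TB$ is $\Omega(T^{-3})$, and $\mathrm{dist}(\mathbf 1,\ker B)^2=E\,[p+o(1)]$.*

*Proof.* Let $\|Bv\|=\varrho$. Gate and output blocks come in finitely many types. So in these blocks, the residuals of the original equations and the deviations of the auxiliary variables from their prescribed values have total norm $O(\varrho)$. In the input blocks the deviations have total norm $O(T\varrho)$.

Take the vector $\psi_T$ of $v$, zero its entries with $z_1=1$, and propagate it backward exactly. This defines $v'\in\ker B$. By Cauchy–Schwarz, $\|\psi_t-\psi'_t\|=O(\sqrt T\varrho)$ for every $t$. Summing over all variables gives $\|v-v'\|^2=O(T^3\varrho^2)$, which is the first claim.

Vectors $v\in\ker B$ correspond to initial vectors $\psi_0$ that the circuit accepts with probability zero. For these,

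$$0\le\|\mathbf 1-v\|^2-T^2\|\mathbf 1+\psi_0\|^2\le O(T)\,(2^n+\|\psi_0\|^2).$$

The minimum of $\|\mathbf 1+\psi_0\|^2$ is $2^np$, and it is attained with $\|\psi_0\|^2\le2^n$. This gives the second claim. ∎

## IV. HARDNESS OF GPR WITH A GAUSSIAN TAIL

### A. Structure of the covariance matrix

For two training points, put $d=|u-u'|^2/2$. Their covariance is a function $\mathcal K(d)$. Set $q=\mathcal K(2/3)$. Let $K'=K$ in encoding (6), and let $K'=K-k_*k_*^T$ in encoding (7).

**Lemma 2.** *Each row of $K'$ has at most $g^{67}$ entries with $d\le2/3$. Its other entries are nonnegative and sum to $O(g^{-16})$. Moreover, $q=[1+o(1)]g^{-60}$ and*

$$\|K'-I-qCC^T\|=o(1). \tag{8}$$

*Proof.* We first classify the distances. A mismatch outside both holes contributes 1 to $d$. A hole facing an ordinary symbol contributes $1/3$ if that symbol belongs to its triple, and $2/3$ otherwise. A common hole contributes $0$, $1/9$, $2/9$, or $1/3$.

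Fix one point, and consider the points with $j$ mismatches outside the holes. There are two cases.

- At most $g^3\binom Pjg^j$ of them have the same hole. These have $j\le d\le j+1/3$.
- At most $Pg^4\binom Pjg^j$ have a different hole. These have $d-j\in\{2/3,1,4/3\}$.

Taking $j=0$ proves the first assertion. Also, $d=2/3$ exactly when the holes differ and the two lifted equations share an array, which is then unique.

Next we show that

$$\mathcal K(d)\le g^{-87d}, \tag{9}$$

for all $d$ in encoding (6), and for $j\le10^{-4}P$ in encoding (7).

In encoding (6), let $t_0=\min\operatorname{supp}\mu>0$, so that $\mathcal K(d)\le e^{-t_0\lambda^2d}$. The choice of $\lambda$ gives

$$g^{-60}\ge\mu([t_0,1.01t_0])\,e^{-1.01t_0\lambda^2\cdot 2/3}.$$

Thus $t_0\lambda^2\ge87\ln g$ for large $g$.

In encoding (7),

$$\mathcal K(d)=\exp\{-\rho^2[1-(1-d/P')^{90}]\},\qquad \rho^2=P\ln g+O(n\ln g).$$

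This gives $q=[1+o(1)]g^{-60}$. It also gives Eq. (9), since $1-(1-x)^{90}\ge89x$ for $0\le x\le1/4005$.

Because $Pg\le g^{63}$, the entries with $d>2/3$ covered by Eq. (9) sum to at most

$$g^{66-87}+\sum_{j\ge1}(g^3+g^{66-58})\,g^{-24j}=O(g^{-16}).$$

It remains to treat $j>10^{-4}P$ in encoding (7). Put $\theta=1-j/P$, so that $0\le1-d/P'\le\theta$. Let $\mathrm H$ be the binary entropy in nats. The entries with a given $j$ sum to at most

$$\exp\{P[\mathrm H(\theta)-(\theta-\theta^{90})\ln g]+O(n\ln g)\}.$$

For $g^{-0.9}\le\theta\le1/2$, we have $\mathrm H(\theta)\le\theta(1+0.9\ln g)$. For $1/2\le\theta\le1-10^{-4}$, the quantity $\theta-\theta^{90}$ is bounded below by a positive constant. In both ranges the square bracket is at most $-1/g$. Since $P/g=ng^{60}$, these values of $j$ contribute $o(g^{-16})$ in total.

Every entry of $K'$ in encoding (7) equals $e^{-\rho^2}\big(e^{\rho^2(1-d/P')^{90}}-1\big)\ge0$. For $\theta<g^{-0.9}$, the inner exponent is at most $g^{63-81}$. These entries therefore sum to at most $2g^{-18}Me^{-\rho^2}=2\eta g^{-18}$. This proves the second assertion.

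Finally, compare $K'$ with $I+qCC^T$ on the pairs with $d\le2/3$. At $d=2/3$, both $K$ and $qCC^T$ have entry $q$. The other such pairs have the same hole, and there are at most $g^3$ of them per row. On them $K-I$ has entries at most $g^{-87/9}$, and $qCC^T$ has entries at most $3q$. Passing from $K$ to $K'$ changes these parts of a row by at most $g^{67}\eta/M=o(1)$ in total. For $d>2/3$, $CC^T$ vanishes. The symmetric matrix in Eq. (8) thus has absolute row sums $o(1)$. ∎

### B. Evaluating the mean predictor and variance predictor

Put $A'=K'+\sigma^2I$, $A_0=(1+\sigma^2)I+qCC^T$, and $\beta=mq=[1+o(1)]g$. Since $A_0\succeq I$, Eq. (8) gives

$$[1-o(1)]A_0\preceq A'\preceq[1+o(1)]A_0 .$$

The same relative bounds hold for the inverses.

By Eq. (5), $qCC^T$ acts as $\beta BB^T$ on functions pulled back by $\pi$. Every row of $B$ has three ones, so $B\mathbf 1=3\cdot\mathbf 1$. Consequently

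$$\langle k_*|A_0^{-1}|k_*\rangle=\frac1E\,\mathbf 1^T(1+\sigma^2+\beta BB^T)^{-1}\mathbf 1=\frac1{9E}\,\mathbf 1^T\frac{B^TB}{1+\sigma^2+\beta B^TB}\,\mathbf 1 .$$

By Lemma 1, the nonzero eigenvalues of $\beta B^TB$ are $\Omega(T)$. The last expression is therefore $[1+o(1)]\,\mathrm{dist}(\mathbf 1,\ker B)^2/(9E\beta)$, and we obtain

$$\langle k_*|A'^{-1}|k_*\rangle=\frac{p+o(1)}{9g}. \tag{10}$$

The matrix $C$ has three ones per row and $O(mT^2)$ per column, so $\|A_0\|=O(gT^2)$. Keep the entries with $d\le2/3$, and take

$$s=g^{67},\qquad\kappa=g^2,\qquad\epsilon=g^{-2}.$$

By Lemma 2, $A'$ satisfies (i) and (ii). There are three cases.

1. In encoding (6), $A=A'$. By Eq. (10), an $\epsilon$ estimate of either quantity in Eq. (3) distinguishes $p\le1/3$ from $p\ge2/3$.

2. In encoding (7) with $\eta=g^{-7}$, the matrix $A-A'=k_*k_*^T$ has row sums $g^{-7}$, which is $o(\epsilon/\kappa^2)$. Hence $A$ also satisfies (i), (ii), and Eq. (10). Now $\bar f_*=1-V[f_*]=[p+o(1)]/(9g^8)$.

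3. In encoding (7) with $\eta=9g$, the Sherman–Morrison formula gives

$$V[f_*]=1-\bar f_*=\frac1{1+\eta\langle k_*|A'^{-1}|k_*\rangle}=\frac1{1+p}+o(1). \tag{11}$$

In the third case, the values for $p\le1/3$ and $p\ge2/3$ differ by at least $3/20-o(1)$, so error $1/20$ distinguishes them. A quantum computer evaluates Eq. (11) by applying the linear system solver to $A'$.

### C. Runtime analysis

The dimension is $Pg$ or $(Pg)^{90}$, so $Q$, $N$, and $\log M$ are polynomial in $T$. The scale factors need only polynomially many bits.

Index a lifted equation by its equation, the column of its hole, and the first $m-1$ columns of its first array. This indexing can be computed and inverted in polynomial time. To list a row of $\tilde A$, try all candidates with $j=0$ in the proof of Lemma 2, and test whether their images under $\pi$ form an equation. The required states and samples are uniform. All oracles therefore have polynomial-size circuits, which proves the BQP-hardness claims. Membership in BQP was noted in Sec. II.

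For the query bound we use Forrelation. Given sign oracles $O_1,O_2$ on $n_0$ bits, let $\Phi=\langle+|^{\otimes n_0}O_2\,\mathsf{Had}^{\otimes n_0}O_1|+\rangle^{\otimes n_0}$. Aaronson and Ambainis [23] proved that distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$ requires $\Omega(2^{n_0/2}/n_0)$ randomized queries.

A circuit with $O(n_0)$ of our gates accepts with probability $\Phi^2$. The OR of three copies has $p\ge2/3$ in the first case and $p\le1/3$ in the second. Encode this circuit. The number $M$ and the vectors $y,k_*$ do not depend on $O_1,O_2$, and each GPR query can be answered with $\mathrm{poly}(n_0)$ queries to them. A classical GPR algorithm therefore needs $2^{n_0/2}/\mathrm{poly}(n_0)$ queries. This completes the proof of Theorem 1.

## V. CLASSICAL ALGORITHM FOR GPR WITH A HEAVY TAIL

Now let $k$ have a regular heavy tail. The algorithm repeatedly chooses a random set of training points that splits into small components, and solves the regression exactly on each component. We first fix the length scales.

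Increase $Q$, if necessary, beyond a constant depending on $k$. Put $L=\ln Q$ and $\delta=Q^{-10}$, and define $\xi$ by $k(\xi\sqrt{20L})=\delta^2$. Equation (2) implies

$$e^{-\Psi(t)}e^{-tr^2/2}\le k(r)\le e^{-\Psi(t)}+e^{-tr^2/2}. \tag{12}$$

Hence $\mu((0,\xi^{-2}])\le\delta$ and $\Psi(4\xi^{-2})\le30L$. In particular, $\xi\to\infty$ with $Q$. Iterating the regularity condition gives a constant $c>0$ such that

$$\Psi\big((a\xi)^{-2}\big)=O(La^c)\qquad(a\ge1). \tag{13}$$

Testing $K\preceq\kappa I$ on an indicator vector shows that a ball of radius $r$ contains at most $\kappa/k(2r)$ training points. For $r=b\xi$ with $b\ge1$, apply Eqs. (12) and (13) with $t=(a\xi)^{-2}$ and $a=b^{2/(c+2)}$. The number of points is then at most

$$\mathcal N(b\xi):=\exp(c_1Lb^\gamma),\qquad\gamma=\frac{2c}{c+2}<2, \tag{14}$$

for a constant $c_1\ge1$. The strict inequality $\gamma<2$ is what separates this case from the Gaussian one.

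Delete from $\tilde A$ all entries with $|x_i-x_j|>\xi L$. Each is at most $\delta^2$, so afterward

$$\|A-\tilde A\|\le\frac{\epsilon}{4\kappa^2},\qquad \tfrac34A\preceq\tilde A\preceq\tfrac54A,\qquad\|A^{-1}-\tilde A^{-1}\|\le\frac\epsilon3. \tag{15}$$

Call $i$ and $j$ *neighbors* if $\tilde A_{ij}\ne0$.

Set $W=2L\xi$ and $R=\xi L^{c_2}$. Summing Eq. (14) over shells of width $\xi$ shows that, for a large enough constant $c_2\ge1$,

$$\sum_{j:\,|x_j-x_i|>R}e^{-|x_j-x_i|^2/(8W^2)}\le\delta\qquad\text{for every } i. \tag{16}$$

Finally, put $l=\lceil\ln\mathcal N(2R)\rceil$, $w=\xi L^{c_3}$, and $D=\lceil200\ln\mathcal N(2w)\rceil$. Since $\gamma<2$, we can choose the constant $c_3$ so that

$$w\ge10Rl\sqrt D. \tag{17}$$

### A. Creating the random set $S$

*Step 2.1.* Draw $2^D$ independent trials. A trial consists of independent vectors $\omega_1,\dots,\omega_D\sim\mathrm N(0,w^{-2}I_N)$, uniform angles $\varphi_1,\dots,\varphi_D$, and a uniform $U\in[0,1]$. It *accepts* a point $x$ if

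$$U\le F(x):=\prod_{a=1}^D\frac{2+\cos(\omega_a\cdot x+\varphi_a)}3 .$$

*Step 2.2.* Define the *tag* of $i$ as the number of the first trial accepting $x_i$, or zero if there is none. Let $S^0$ contain the indices whose neighbors all share their tag.

*Step 2.3.* Let $S$ be the union of those connected components of $S^0$, in the neighbor graph, that have at most $\mathcal N(w)$ elements.

**Lemma 3.** *For each $i$, with probability at least $e^{-5}$, the set $S$ contains every $j$ with $|x_j-x_i|\le R$.*

*Proof.* First suppose that the sequence of trials is infinite. The probability that a given finite set of points has a common tag is then $\mathbb E\min F/\mathbb E\max F$, with the extrema taken over that set. We apply this to the training points within $2R$ of $x_i$.

Let $\mathbb E'$ denote expectation reweighted by $F(x_i)/\mathbb EF(x_i)$. For one of these points $x$, put $\Lambda_x=F(x)/F(x_i)$. Under $\mathbb E'$, this is a product of $D$ independent factors $e^Y$ of mean one. Since $\ln(2+\cos)$ is 1-Lipschitz, $|Y|\le|\omega_a\cdot(x-x_i)|$. The law of $\omega_a$ is unchanged by the reweighting, so the inner product is Gaussian with variance at most $4R^2/w^2$.

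The inequality $|e^{\pm lY}-1\mp l(e^Y-1)|\le l^2Y^2e^{l|Y|}$ and Eq. (17) now give $\mathbb E'e^{\pm lY}\le1+1/D$. Therefore $\mathbb E'\Lambda_x^{\pm l}\le e$, and

$$\mathbb E'\max_x\Lambda_x^{\pm1}\le[e\,\mathcal N(2R)]^{1/l}\le e^2 .$$

Jensen's inequality gives $\mathbb E'\min_x\Lambda_x\ge e^{-2}$. So all these points have a common tag with probability at least $e^{-4}$.

Next let $|x-x_i|\ge w$, and let $f,f'\in[1,3]$ be the values of $2+\cos(\omega_a\cdot{}+\varphi_a)$ at the two points. Then

$$1-\tfrac12\mathbb E\sqrt{ff'}=\tfrac14\mathbb E\big(\sqrt f-\sqrt{f'}\big)^2\ge\tfrac1{48}\mathbb E(f-f')^2\ge\frac{1-e^{-1/2}}{48}>0.008 .$$

The two points share a tag with probability at most $\mathbb E\sqrt{F(x)F(x_i)}/\mathbb EF\le e^{-0.008D}$. By a union bound and the choice of $D$, with probability $1-o(1)$ no point at distance in $[w,2w]$ shares the tag of $i$. Here $o(1)$ refers to $Q\to\infty$. Also, since $\mathbb EF=(2/3)^D$, one of the first $2^D$ trials accepts $x_i$ with probability $1-o(1)$.

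All three events hold together with probability at least $e^{-5}$. Neighbors are at distance at most $\xi L\le R$, so every index within $R$ of $x_i$ then lies in $S^0$. Its component carries the tag of $i$ and cannot cross the shell $[w,2w]$. The component therefore has at most $\mathcal N(w)$ elements. ∎

### B. Estimating the mean predictor and variance predictor

Let $\hat k$ and $\hat y$ be the amplitude vectors of $|k_*\rangle$ and $|y\rangle$.

*Step B1.* Draw the trials for $\tau=\Theta(L^3)$ independent copies of $S$.

*Step B2.* Starting from $u=0$, apply for each copy in turn the update

$$u\leftarrow u+(\tilde A_{SS})^{-1}(\hat k-\tilde Au)_S, \tag{18}$$

where the correction is extended by zero outside $S$. Neither $S$ nor $u$ is stored. Their entries are evaluated recursively when needed.

*Step B3.* Sample $\lceil10^3\kappa^2/\epsilon^2\rceil$ indices with probabilities $\hat y_i^2$, and output the average of $u_i/\hat y_i$. Repeat with $\hat k$ in place of $\hat y$.

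### C. Runtime analysis

Table I lists the costs. Membership in $S$ is decided by a breadth-first search that stops after finding more than $\mathcal N(w)$ elements of $S^0$. The matrix $\tilde A_{SS}$ is block diagonal over the components, so one entry of Eq. (18) involves only one component and its neighbors.

TABLE I. Cost of each part of the classical algorithm.

| Operation | Cost |
|---|---|
| One tag | $O(2^DDN)$ operations |
| One component of $S$ | $O(s^2\mathcal N(w))$ tags and oracle calls |
| One entry of Eq. (18) | One component, $O(\mathcal N(w)^3)$ operations to solve it, and $O(s\mathcal N(w))$ entries of $\tilde A$ and of the preceding iterate |
| Step B3 | $O(\kappa^2/\epsilon^2)$ entries of the last iterate |

The recursion has depth $\tau$, and $\tau$, $D$, and $\ln\mathcal N(w)$ are all $L^{O(1)}$. The total is $\exp(L^{O(1)})$ oracle calls and $N\exp(L^{O(1)})$ operations.

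Rounding to quasipolynomially many bits is harmless. The systems solved are well conditioned, and acceptance by a trial is a comparison with a uniform random threshold.

### D. Error analysis

Write $\|v\|_A^2=v^TAv$. To prove convergence we must cut a vector into local pieces without greatly increasing this norm. The immediate bound for a cutoff loses a factor $\kappa$, which would make the recursion exponentially expensive. The next lemma shows that a cutoff smoothed by Gaussian noise loses only a constant, in any dimension.

**Lemma 4.** *Let $b:\mathbb R^N\to[0,1]$ be measurable. Put $h(x)=\mathbb E\,b(x+W\zeta)$ with $\zeta\sim\mathrm N(0,I_N)$, and let $H=\mathrm{diag}(h(x_i))$. Then $\|Hv\|_A\le c_4\|v\|_A$ for all $v$, where $c_4$ depends only on $k$.*

*Proof.* Split Eq. (2) into $t\le\xi^{-2}$ and $t>\xi^{-2}$, and write $K=K^{\rm lo}+K^{\rm hi}$ accordingly. The entries of $K^{\rm lo}$ lie between $0$ and $\min(\delta,K_{ij})$. Hence $\|K^{\rm lo}\|\le s\delta+\|A-\tilde A\|\le1/\kappa$.

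Fix real vectors with $\|v\|_A=\|v'\|_A=1$. Since $A\succeq\max(\sigma^2,1/\kappa)I$,

$$|v'^T(\sigma^2I+K^{\rm lo})Hv|\le2 . \tag{19}$$

It remains to bound $v'^TK^{\rm hi}Hv$. The formula

$$h(x)=(2\pi W^2)^{-N/2}\int b(z)\,e^{-(z-x)\cdot(z-x)/(2W^2)}\,dz,$$

with the bilinear dot product, extends $h$ to an entire function on $\mathbb C^N$ satisfying $|h(x)|\le e^{|\mathrm{Im}\,x|^2/(2W^2)}$. Define the entire matrix function

$$Z(\alpha)_{ij}=K^{\rm hi}_{ij}\;h\big((1-\alpha)x_i+\alpha x_j\big), \tag{20}$$

so that $Z(1)=K^{\rm hi}H$. We estimate $v'^TZ(\alpha)v$ on the boundary of the half-disk $|\alpha-\frac12|\le L$, $\mathrm{Re}\,\alpha\ge\frac12$.

On the diameter, $1-\alpha=\bar\alpha$. Put $x=\bar\alpha x_i+\alpha x_j$. Expanding the squares gives

$$e^{-t|x_i-x_j|^2/2}\,e^{-(z-x)\cdot(z-x)/(2W^2)}=\overline{\phi(x_i)}\,\phi(x_j)\,e^{(t-|\alpha|^2/W^2)\,x_i\cdot x_j},$$

where the scalar function $\phi$ depends on $t,z,\alpha$. For $t>\xi^{-2}$, the coefficient $t-|\alpha|^2/W^2$ is positive, because $|\alpha|\le2L$. The right side is thus a Gram matrix of unnormalized coherent states and is positive semidefinite.

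Integrating over $z$ and $t$ gives $Z(\alpha)\succeq0$. The same argument for $1-b$ gives $Z(\alpha)\preceq K^{\rm hi}\preceq A$. Hence $|v'^TZ(\alpha)v|\le1$ on the diameter.

On the arc, $|\mathrm{Im}\,\alpha|\le L$. With $r=|x_i-x_j|$, Eqs. (12) and (13) give

$$|Z(\alpha)_{ij}|\le e^{-r^2/(2\xi^2)}\,e^{r^2/(8\xi^2)}\le e^{\Psi(3/(4\xi^2))}K_{ij}\le Q^{O(1)}K_{ij}.$$

By assumption (i), $|v'^TZ(\alpha)v|\le Q^{O(1)}$ on the arc.

The function $\ln|v'^TZ(\alpha)v|$ is subharmonic. Seen from $\alpha=1$, the arc has harmonic measure $\frac4\pi\arctan\frac1{2L}\le1/L$. The maximum principle therefore gives

$$|v'^TK^{\rm hi}Hv|\le Q^{O(1)/L}=O(1).$$

Adding Eq. (19) and maximizing over $v'$ proves the lemma. ∎

Let $\Pi_S$ be the $\tilde A$-orthogonal projection onto the vectors supported in $S$.

**Lemma 5.** *For every $v$, $\;\mathbb E\|\Pi_Sv\|_{\tilde A}^2=\Omega(L^{-2})\,\|v\|_{\tilde A}^2$.*

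*Proof.* Assume $\|v\|_{\tilde A}=1$. Draw $J=\lceil10e^5L\rceil$ independent copies $S_1,\dots,S_J$. Color index $j$ by the least $a$ such that $S_a$ contains all indices within $R$ of $x_j$, and by $0$ if there is none. By Lemma 3, each index has color $0$ with probability at most $\delta$.

Let $b_a(z)$ indicate that the training point nearest to $z$ has color $a$, with ties broken by index. Define $h_a$ and $H_a$ as in Lemma 4. Then $\sum_{a=0}^Jh_a=1$ and $\mathbb Eh_0(x_i)\le\delta$.

The probability that $x_j$ is nearest to $x_i+W\zeta$ is at most $e^{-|x_j-x_i|^2/(8W^2)}$. If $j$ has color $a\ge1$ and $i\notin S_a$, then $|x_j-x_i|>R$. Equation (16) thus yields

$$\sum_{a\ge1:\ i\notin S_a}h_a(x_i)\le\delta . \tag{21}$$

For $a\ge1$, let $v_a$ be the restriction of $H_av$ to $S_a$. The condition number of $\tilde A$ is at most $4\kappa^2$. So Lemma 4 and Eqs. (15) and (21) give

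$$\|v_a\|_{\tilde A}\le2c_4+2\kappa\delta=O(1).$$

The remainder $v_0=v-\sum_{a\ge1}v_a$ is obtained by multiplying each entry of $v$ by a number in $[0,1]$ of expectation at most $2\delta$. Hence $\mathbb E\|v_0\|_{\tilde A}\le2\kappa\sqrt{2\delta}\le1/2$.

Since $v_a$ is supported in $S_a$,

$$1=\sum_{a=1}^J\langle\Pi_{S_a}v,v_a\rangle_{\tilde A}+\langle v,v_0\rangle_{\tilde A}\le O(1)\sum_{a=1}^J\|\Pi_{S_a}v\|_{\tilde A}+\|v_0\|_{\tilde A}.$$

Taking expectations gives $\mathbb E\|\Pi_Sv\|_{\tilde A}=\Omega(1/J)$. Jensen's inequality completes the proof. ∎

The update (18) replaces the error $v=\tilde A^{-1}\hat k-u$ by $(I-\Pi_S)v$. By Lemma 5, each round multiplies $\mathbb E\|v\|_{\tilde A}^2$ by at most $1-\Omega(L^{-2})$. Its initial value is at most $2\kappa$. After $\tau=\Theta(L^3)$ rounds, with a large enough constant, Markov's inequality gives $\|v\|\le\epsilon/3$ with probability at least $0.99$. In that case $\|u\|\le3\kappa$.

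The sampled quantity $u_i/\hat y_i$ has mean $\hat y^Tu$ and second moment at most $\|u\|^2$, and likewise for $\hat k$. By Chebyshev's inequality, each average in step B3 is within $\epsilon/3$ of its mean with probability at least $0.9$. Equation (15) accounts for the last $\epsilon/3$. Both estimates are therefore correct with probability greater than $2/3$, which proves Theorem 2.

## VI. CONCLUSION

For sparse, well-conditioned GPR, the kernel determines whether an exponential quantum speedup is possible. The squared exponential kernel admits one. The Matérn, powered exponential, and rational quadratic kernels admit at most a quasipolynomial one. In particular, a Matérn kernel of any fixed smoothness behaves differently from its infinitely smooth limit.

These results are asymptotic, and no exponent has been optimized. The hard instances are highly structured and have growing dimension. Their classical cost is exponential in a small power of $\log M$, and we do not obtain a lower bound polynomial in $M$. Their vectors $y$ and $k_*$ are easy to prepare but dense. Irregular heavy tails, and kernels valid only in bounded dimension, fall outside both theorems.

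Two questions remain open: whether the squared exponential kernel stays hard when $k_*$ is sparse, and whether the bound in Theorem 2 can be made polynomial.

---

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning* (MIT Press, Cambridge, MA, 2006).

[3] Z. Zhao, J. K. Fitzsimons, and J. F. Fitzsimons, Phys. Rev. A **99**, 052331 (2019).

[4] M.-H. Chen, C.-H. Yu, J.-L. Gao, K. Yu, S. Lin, G.-D. Guo, and J. Li, Phys. Rev. A **106**, 012406 (2022).

[5] D. Lowe, M. S. Kim, and R. Bondesan, arXiv:2505.22502.

[6] J. Jäger and R. V. Krems, Nat. Commun. **14**, 576 (2023).

[7] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, and H.-Y. Huang, arXiv:2604.07639.

[8] S. Demko, W. F. Moss, and P. W. Smith, Math. Comp. **43**, 491 (1984).

[9] S. Gharibian and F. Le Gall, SIAM J. Comput. **52**, 1009 (2023).

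[10] K. Sakamoto and K. Fujii, arXiv:2505.10445.

[11] M. L. Stein, arXiv:1203.1801.

[12] F. Schäfer, T. J. Sullivan, and H. Owhadi, Multiscale Model. Simul. **19**, 688 (2021).

[13] E. Guentner and J. Kaminker, J. London Math. Soc. **70**, 703 (2004).

[14] G. Arzhantseva, E. Guentner, and J. Špakula, Geom. Funct. Anal. **22**, 22 (2012).

[15] M. Griebel and P. Oswald, Linear Algebra Appl. **437**, 1596 (2012).

[16] A. Hassidim, J. A. Kelner, H. N. Nguyen, and K. Onak, in *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science* (2009), p. 22.

[17] A. Andoni and P. Indyk, in *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science* (2006), p. 459.

[18] E. Tang, in *Proceedings of the 51st ACM Symposium on Theory of Computing* (2019), p. 217.

[19] I. J. Schoenberg, Ann. Math. **39**, 811 (1938).

[20] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation* (Cambridge University Press, Cambridge, 1987), Sec. 4.12.

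[21] A. M. Childs, R. Kothari, and R. D. Somma, SIAM J. Comput. **46**, 1920 (2017).

[22] Y. Shi, Quantum Inf. Comput. **3**, 84 (2003).

[23] S. Aaronson and A. Ambainis, SIAM J. Comput. **47**, 982 (2018).
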